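\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newenvironment{pf}{\noindent\underline{Proof}: }{\hfill$\square$\par\medskip}
\newcommand{\note}{\par\medskip\noindent\underline{Note}: }

\begin{document}

\begin{center}
{\large\bf Merging cuts in formal matrix models and minimal $(2m,1)$ models: a short proof}

\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{10pt}
\noindent{\bf Abstract}: In this article we give a short proof of a theorem of Marchal and Cafasso. When two cuts of a formal Hermitian matrix model merge into the density $(x-c)^{2m}\sqrt{b^2-x^2}$, the rescaled correlation functions converge, genus by genus, to those given by the determinantal formulae of the Painlev\'e II hierarchy. The main point is that the determinantal functions solve a fixed point equation with a factor $\hbar$ in front, and that this equation has only one power series solution. The parity in $\hbar$, the order $\hbar^{n-2}$ of the $n$-point function and the leading two-point function, which earlier treatments establish separately or assume, all follow at once. The convergence of the spectral curve and of the correlation functions is proved directly, starting from the topological recursion for the formal matrix model.

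\tableofcontents

\section{Introduction}

Near a point where the eigenvalue density of a random matrix degenerates, the correlation functions are expected to be governed by an integrable hierarchy. For the generic merging of two cuts one finds the Painlev\'e II equation \cite{BI,BlE}, and Bleher and Eynard \cite{BlE} proposed the $m$-th member of its hierarchy for a zero of order $2m$. Adapting the treatment of critical edges by Berg\`ere and Eynard \cite{BE1,BE2}, Marchal and Cafasso \cite{MC} identified the double scaling limit of the formal matrix model with the determinantal formulae of the corresponding Lax pair. They did so by comparing both sides with the topological recursion of \cite{EO}. As noted in \cite{BBE}, their argument assumes that the determinantal functions have an expansion $W_n=\sum_{g\ge0}\hbar^{2g-2+n}W_n^{(g)}$. Proving such an expansion is the hard part of what is now called the topological type property. The estimate $W_n=O(\hbar^{n-2})$ was first approached with an insertion operator \cite{BBE}. Iwaki and Marchal \cite{IM} found a gap in that method and replaced it by an induction on the loop equations. This induction was extended in \cite{IMS,BEM2} and in \cite{MO}, which treats $\mathfrak{sl}_2$ systems including Painlev\'e hierarchies. In this approach one proves the pole structure, the parity in $\hbar$, the formula for $W_2^{(0)}$ and the estimate $W_n=O(\hbar^{n-2})$, and only then solves the loop equations. On the matrix model side, \cite{MC} obtains the limit curve from hodograph equations and an ansatz for the endpoints, and quotes from \cite{EO} that the recursion commutes with the singular limit. Such commutation statements require care \cite{BBCKS}.

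Here we prove the theorem of \cite{MC} for every $m\geq1$ and every position of the merging point (Theorem \ref{main}). The setting is theirs: the matrix model is formal, and limits are taken genus by genus. Of the four properties just listed we need only the first. Together with the loop equations it gives an identity of the form $\omega=B+\hbar\,\mathcal T(\omega)$ for the whole family $\omega$ of determinantal differentials. The generating series of the topological recursion solves the same equation, so the two agree. Uniqueness for loop equations is familiar once a topological expansion is given \cite{E,BE1,BEO}. What we have not found in earlier work is its use to obtain the expansion itself. On the matrix model side, one application of the implicit function theorem gives the limit curve. The correlation functions then converge because the rescaled recursion kernel tends to zero at the two outer endpoints. Apart from textbook facts, we quote only the topological recursion for the formal matrix model, which is also the starting point of \cite{MC}. The other known ingredients are credited where they appear and are proved again in a few lines.

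\section{Double scaling limit of the matrix model at a merging point}

\subsection{The Hermitian model and its singular density}

We consider the partition function $Z_N=\int\exp\left(-\frac NT\Tr V(H)\right)dH$ over Hermitian matrices of size $N$. Fix an integer $m\ge1$, a number $b>0$ and $\epsilon\in\,]-1,1[$, and put
$$c=b\epsilon,\qquad \kappa=\sqrt{b^2-c^2}.$$
The polynomial potential $V$ and the critical temperature $T_c>0$ are defined by the expansion at infinity
\begin{equation}\label{Yc}
Y_c(x):=(x-c)^{2m}\sqrt{x^2-b^2}=V'(x)-\frac{2T_c}{x}+O(x^{-2}).
\end{equation}
At $T=T_c$ the equilibrium density is thus $(x-c)^{2m}\sqrt{b^2-x^2}/(2\pi T_c)$.

A two-cut spectral curve at temperature $T$ is a function $\hat y=Y/2$, where
$$Y=h\sqrt R,\qquad R=PQ,\qquad P=(x-a_1)(x-b_2),\qquad Q=(x-b_1)(x-a_2),$$
$h$ is a polynomial, and
\begin{equation}\label{constraints}
Y(x)=V'(x)-\frac{2T}{x}+O(x^{-2}),\qquad \int_{b_1}^{a_2}Y(x)\,dx=0 .
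\end{equation}
The cuts are $[a_1,b_1]$ and $[a_2,b_2]$, and $\sqrt R\sim x^2$ at infinity on the physical sheet. We write $\Pol$ for the polynomial part of an expansion at infinity.

\subsection{Formal correlation functions}

We recall the topological recursion \cite{EO} on a double cover of the sphere with involution $z\mapsto\bar z$. Its initial data are an odd form $\omega_1^{(0)}$, with zeros of order exactly two at the branchpoints, and a Bergman kernel $\omega_2^{(0)}=B$. The latter is a symmetric bidifferential whose only singularity is a double pole, with coefficient one, on the diagonal. For $J=(z_1,\dots,z_n)$ and $2g-1+n>0$ one sets
\begin{equation}\label{TR}
\omega^{(g)}_{n+1}(z_0,J)=\sum_a\Res_{z\to a}\cK(z_0,z)\Big[\omega^{(g-1)}_{n+2}(z,\bar z,J)
+\sideset{}{'}\sum_{\substack{g_1+g_2=g\\ I\sqcup I'=J}}\omega^{(g_1)}_{1+|I|}(z,I)\,\omega^{(g_2)}_{1+|I'|}(\bar z,I')\Big].
\end{equation}
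Here $a$ runs over the branchpoints, the first term is absent if $g=0$, the prime excludes the factors $\omega_1^{(0)}$, and
$$\cK(z_0,z)=\frac{\int_{\bar z}^zB(z_0,\cdot)}{4\,\omega_1^{(0)}(z)}.$$
The forms produced by (\ref{TR}) have poles only at the branchpoints.

As in \cite{MC} we work with the formal matrix model, whose filling fractions are held fixed at the values given by the curve (\ref{constraints}). The cumulants of the resolvents $\Tr(x_i-H)^{-1}$ are then formal series
$$\hat w_n=\sum_{g\ge0}(N/T)^{2-2g-n}\,\hat w_n^{(g)},\qquad \hat w_1^{(0)}=\tfrac12V'-\hat y .$$
Suppose that $R$ has simple roots, at which $h\neq0$. Let $\hat B$ be the Bergman kernel of the elliptic curve $\sqrt R$ that has zero period on the cycle $\cA$ around $[a_2,b_2]$. Let $\hat\omega_n^{(g)}$ be given by (\ref{TR}) with initial data $-\hat y\,dx$ and $\hat B$. The result that we quote \cite{E,EO} is that, for $(g,n)\neq(0,1)$,
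\begin{equation}\label{quoted}
\hat w_n^{(g)}\,dx_1\cdots dx_n=\hat\omega_n^{(g)}-\delta_{g,0}\delta_{n,2}\frac{dx_1dx_2}{(x_1-x_2)^2}.
\end{equation}

\subsection{The rescaled spectral curve}

Let $\mu_k=4^{-k}\binom{2k}{k}$. Fix a complex number $u_0\ne0$, put $t=-\mu_mu_0^{2m}$, and introduce a small parameter $\Delta$ by
\begin{equation}\label{scaling}
\boxed{\;T=T_c+\tfrac12\kappa^2t\,\Delta^{2m},\qquad x=c+\Delta\xi,\qquad \lambda=\tfrac12\kappa\,\Delta^{2m+1}.\;}
\end{equation}
Throughout, $\Delta\to0$ along a ray. The limit curve will be
\begin{equation}\label{curve}
y=p(\xi)\,v,\qquad v^2=u_0^2-\xi^2,\qquad p(\xi)=\Pol\frac{\xi^{2m}}{\sqrt{\xi^2-u_0^2}}=\sum_{k=0}^{m-1}\mu_ku_0^{2k}\xi^{2m-1-2k}.
\end{equation}
Clearly $p(\pm u_0)\ne0$. We parametrize this curve by
\begin{equation}\label{param}
\xi=\frac{u_0}{2}\Big(z+\frac1z\Big),\qquad v=\frac{iu_0}{2}\Big(z-\frac1z\Big),\qquad \bar z=\frac1z,\qquad B(z,z')=\frac{dz\,dz'}{(z-z')^2}.
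\end{equation}
Its branchpoints are $z=\pm1$. From now on $\omega_n^{(g)}$ and $\cK$ refer to the initial data $y\,d\xi$ and $B$.

\begin{proposition}\label{endpoints}
The equations (\ref{constraints}) have a solution, analytic in $\Delta$ near $0$, with
$$a_1=-b+O(\Delta^{2m}),\qquad b_2=b+O(\Delta^{2m}),$$
$$b_1=c-u_0\Delta+O(\Delta^2),\qquad a_2=c+u_0\Delta+O(\Delta^2),$$
$$h(c+\Delta\xi)=\Delta^{2m-1}\big(p(\xi)+O(\Delta)\big).$$
For $u_0>0$ and small $\Delta>0$, that is for $T$ just below $T_c$, it is the spectral curve of the equilibrium measure.
\end{proposition}

The proof is in Appendix \ref{appB}. For other values of $u_0\Delta$, including those with $T>T_c$, the two-cut model means the analytic continuation of this curve, of $\cA$ and of (\ref{quoted}). Existence and analyticity of the family are assumed in \cite{MC}.

Since $R(c+\Delta\xi)\sim\kappa^2\Delta^2v^2$, we may identify a point $(\xi,v)$ with $\xi\neq\pm u_0,\infty$ with the point of the two-cut curve where
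\begin{equation}\label{ident}
x=c+\Delta\xi,\qquad \sqrt R\sim-\kappa\Delta v .
\end{equation}
In the real case, the physical sheet is the one on which $v>0$ in the gap. Proposition \ref{endpoints} now gives
\begin{equation}\label{limcurve}
-\lambda^{-1}\hat y\,dx\longrightarrow y\,d\xi .
\end{equation}

\subsection{The rescaled correlation functions}

We call the points (\ref{ident}) \emph{inner}. A point is \emph{outer} if $x$ is fixed in a small punctured neighbourhood of $\pm b$. Forms are read in the coordinate $\xi$ at inner points and in the coordinate $x$ at outer points. All bounds and limits below are locally uniform in these coordinates. The separation of the two scales goes back to \cite{EO}; see \cite{FCCZ} for finer estimates at an ordinary node.

\begin{proposition}\label{limit}
For $(g,n)\ne(0,1)$, the form $\lambda^{2g-2+n}\hat\omega_n^{(g)}$ stays bounded when each argument is inner or outer. It tends to $\omega_n^{(g)}$ when all arguments are inner. For $(g,n)=(0,2)$ the diagonal is excluded.
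\end{proposition}

\begin{pf}
We begin with $\hat B$, for which there is a classical formula (compare \cite{Ak}). Let $P(x,x')=xx'-\frac12(a_1+b_2)(x+x')+a_1b_2$ be the polarization of $P$, and let $Q(x,x')$ be that of $Q$. Then, for some constant $C$,
\begin{equation}\label{Bhat}
\hat B=\frac{dx\,dx'}{2(x-x')^2}\left(1+\frac{P(x,x')Q(x,x')}{\sqrt{R(x)}\sqrt{R(x')}}\right)+\frac{C\,dx\,dx'}{2\sqrt{R(x)}\sqrt{R(x')}} .
\end{equation}
Indeed, $P(x,x')^2-P(x)P(x')$ is a multiple of $(x-x')^2$, and likewise for $Q$. So the first term has exactly the singularity of a Bergman kernel, and the rest is a holomorphic bidifferential. Integrating $x$ over $\cA$ and letting $x'\to\infty$, we find
$$C\oint_\cA\frac{dx}{\sqrt R}=-\frac14\oint_\cA\frac{P'(x)Q'(x)}{\sqrt R}\,dx .$$
Each period is twice an integral from $a_2$ to $b_2$, and we let the path contain the real segment from $c+2|u_0\Delta|$ to $(b+c)/2$. The two end pieces contribute $O(1)$, as one sees in the coordinates $\xi$ and $x$ respectively. On the segment,
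$$\frac1{\sqrt R}=\frac{\pm i}{\kappa(x-c)}+O(1)+O\Big(\frac{|\Delta|}{(x-c)^2}\Big),\qquad Q'(x)=O(x-c).$$
The left period therefore grows like $\log(1/|\Delta|)$ and the right one is bounded, so $C\to0$. Since $dx/\sqrt R$ is bounded at inner and at outer points, (\ref{Bhat}) is bounded if at least one point is outer. For two inner points we have $P(x,x')\to-\kappa^2$ and $\Delta^{-2}Q(x,x')\to\xi\xi'-u_0^2$, whence
$$\hat B\longrightarrow\frac{d\xi\,d\xi'}{2(\xi-\xi')^2}\Big(1+\frac{u_0^2-\xi\xi'}{vv'}\Big)=B .$$
By the maximum principle these statements extend to pairs of conjugate points, where the singularity of (\ref{Bhat}) is only apparent.

We continue by induction on $2g-2+n$. The forms $\lambda^{2g-2+n}\hat\omega_n^{(g)}$ satisfy (\ref{TR}) with the kernel
$$\frac{\int_{\bar z}^z\hat B(z_0,\cdot)}{-4\lambda^{-1}\hat y\,dx}.$$
Write each of the four residues as an integral over a fixed circle, run twice, around $\xi=\pm u_0$ or $x=\pm b$. Choose the circles so small that $z_0$ and $J$ lie outside them. By Proposition \ref{endpoints} the same can be arranged for the zeros of $h$. The integral from $\bar z$ to $z$ may be taken along the circle, so it is bounded. On the outer circles $\hat y\to\pm Y_c/2\neq0$, so the kernel is $O(\lambda)$. On the inner circles it is bounded by (\ref{limcurve}), and it tends to $\cK$ if $z_0$ is inner. By induction, the bracket in (\ref{TR}) is bounded on all four circles, and it converges on the inner ones if $J$ is inner. Hence the sum is bounded and the outer terms tend to zero. For inner arguments, what remains is the recursion defining $\omega_n^{(g)}$.
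\end{pf}

\section{Correlation functions attached to the Lax pair of the $(2m,1)$ model}

\subsection{The Lax pair and the string equation}

Let $\hbar$ be a formal parameter (written $1/N$ in \cite{MC}), and let a dot denote $\hbar\partial_t$ at fixed $\xi$. The Lax pair of \cite{BlE,MC} is
\begin{equation}\label{Lax}
\hbar\partial_\xi\Psi=\cD\Psi,\qquad \dot\Psi=\cR\Psi,\qquad \cR=\begin{pmatrix}0&\xi+u\\-\xi+u&0\end{pmatrix},
\end{equation}
where $u=u(t)$. It is convenient to describe $\cD$ by a generating series, the matrix resolvent (see for instance \cite{BDY}). The equations
$$\xi^2\beta=u\chi-\tfrac14\ddot\beta,\qquad \chi^2=1+\xi^2\beta^2+\tfrac14\dot\beta^2$$
determine recursively two series $\beta=\sum_{k\ge0}\hat R_k\xi^{-2k-2}$ and $\chi=1+\sum_{k\ge0}\check R_k\xi^{-2k-2}$. Differentiating the second equation gives $\dot\chi=u\dot\beta$. So $\hat R_k$ and $\check R_k$ are the modified Gelfand--Dikii polynomials of \cite{BlE,MC}, with $\hat R_0=u$ and $\check R_0=u^2/2$. In matrix form,
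\begin{equation}\label{X}
X=\begin{pmatrix}-\dot\beta/2&\xi\beta+\chi\\ \xi\beta-\chi&\dot\beta/2\end{pmatrix}\qquad\text{satisfies}\qquad \dot X=[\cR,X],\quad X^2=-1 .
\end{equation}
Given constants $t_1,\dots,t_m$, the second matrix of the pair is
$$\cD=\Pol(qX),\qquad q=t+\sum_{k=1}^mt_k\xi^{2k}.$$
We impose the string equation $tu+\sum_kt_k\hat R_k=0$, which is the $m$-th member of the Painlev\'e II hierarchy. It says that $qX$ has no term in $\xi^{-1}$:
\begin{equation}\label{string}
\boxed{\;\cD=qX+O(\xi^{-2}).\;}
\end{equation}
The polynomial $\dot\cD-[\cR,\cD]$ is then $\hbar X+O(\xi^{-1})$, so it equals $\hbar\partial_\xi\cR$. This is the compatibility condition of (\ref{Lax}).

\subsection{Small $\hbar$ development and spectral curve}

At $\hbar=0$ we have $X=\cR/\sqrt{\xi^2-u^2}$ and $\hat R_k=\mu_ku^{2k+1}$. Let $u_0(t)$ be a simple root of
\begin{equation}\label{u0}
t+\sum_{k=1}^mt_k\mu_ku_0^{2k}=0 .
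\end{equation}
It is nonzero because the polynomial is even. Solving the string equation order by order gives a unique power series $u=u_0+O(\hbar)$, with coefficients locally analytic in $t$.

Let $\cR_0$ and $\cD_0$ be the values of $\cR$ and $\cD$ at $\hbar=0$, and put $p=\Pol\big(q/\sqrt{\xi^2-u_0^2}\big)$. By (\ref{u0}) we have $q/\sqrt{\xi^2-u_0^2}=p+O(\xi^{-3})$, so $\cD_0=p\,\cR_0$. The eigenvalues of $\cR_0$ are $\pm v$, and the spectral curve of the Lax pair is therefore
\begin{equation}\label{Laxcurve}
y=p(\xi)\,v .
\end{equation}
Since $\sum_{j<k}\mu_j=2k\mu_k$, the number $p(u_0)$ is the derivative of (\ref{u0}) with respect to $u_0$. Thus $p(\pm u_0)\ne0$. For $t_m=1$ and $t_1=\dots=t_{m-1}=0$, the curve (\ref{Laxcurve}) is the rescaled curve (\ref{curve}). In this section the $t_k$ are arbitrary, and $\omega_n^{(g)}$ and $\cK$ are those of (\ref{Laxcurve}) with the parametrization (\ref{param}).

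Locally, away from $\xi=\pm u_0$, the system (\ref{Lax}) has a formal WKB solution
$$\Psi=\begin{pmatrix}\psi&\phi\\ \tilde\psi&\tilde\phi\end{pmatrix}=G\,\diag(e^{\Theta/\hbar},e^{-\Theta/\hbar}),\qquad \det G=1,\qquad \partial_t\Theta=v+O(\hbar),$$
where $G$ and $\Theta$ are power series in $\hbar$. Indeed, $\cR_0$ has distinct eigenvalues, so a gauge transformation $G$ diagonalizes the $t$-equation order by order. By compatibility, the lowest off-diagonal term of the transformed $\xi$-equation commutes with $\diag(v,-v)$, so there is no such term. The resulting diagonal system is solved by integrating a closed form.

\subsection{The kernel and the determinantal formulae}

The kernel and the connected correlation functions of \cite{BE1,MC} are
$$K(\xi_1,\xi_2)=\frac{\psi(\xi_1)\tilde\phi(\xi_2)-\tilde\psi(\xi_1)\phi(\xi_2)}{\xi_1-\xi_2}=\frac{\big(\Psi(\xi_2)^{-1}\Psi(\xi_1)\big)_{11}}{\xi_1-\xi_2},$$
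\begin{equation}\label{W}
W_1=(\Psi^{-1}\partial_\xi\Psi)_{11},\qquad W_n=-\frac{\delta_{n,2}}{(\xi_1-\xi_2)^2}-(-1)^n\sum_{\sigma}\prod_{i=1}^nK(\xi_i,\xi_{\sigma(i)})\quad(n\ge2),
\end{equation}
where $\sigma$ runs over the $n$-cycles. Multiplying $\Psi$ on the left by a constant matrix does not change $K$. In particular $K$ is also the kernel of the Flaschka--Newell form \cite{FN} of the pair, obtained with $\left(\begin{smallmatrix}1&i\\ i&1\end{smallmatrix}\right)$.

Following \cite{BE1,BBE}, we express everything through the rank one projector $M=\Psi\diag(1,0)\Psi^{-1}$. It is a power series in $\hbar$, and $\hbar\partial_\xi M=[\cD,M]$.

\begin{lemma}\label{proj}
The coefficients of $M$ are rational functions of $z$ whose only poles on the sphere are $z=\pm1$. Moreover $M(\bar z)=1-M(z)$, and the expansion of $2M-1$ at $z=\infty$ is $-iX$.
\end{lemma}

The proof is in Appendix \ref{appA}. Put $M_i=M(z_i)$ and $U(z_1,\dots,z_n)=W_n+\delta_{n,2}(\xi_1-\xi_2)^{-2}$. Then (\ref{W}) reads
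\begin{equation}\label{U}
U(z)=\frac1\hbar\Tr \cD M(z),\qquad U(z_1,\dots,z_n)=-\sum_\sigma\frac{\Tr M_1M_{\sigma(1)}\cdots M_{\sigma^{n-1}(1)}}{\prod_i(\xi_i-\xi_{\sigma(i)})}\quad(n\geq 2).
\end{equation}
For a set $I$ of $k\ge0$ points, define a sum over the orderings of $I$:
$$A_I(\xi,\xi')=-\sum_{(i_1,\dots,i_k)}\frac{M_{i_1}\cdots M_{i_k}}{(\xi-\xi_{i_1})(\xi_{i_1}-\xi_{i_2})\cdots(\xi_{i_k}-\xi')} .$$
In particular $A_\emptyset(\xi,\xi')=-1/(\xi-\xi')$. Put $A_I=A_I(\xi,\xi)$ if $I\neq\emptyset$, and $A_\emptyset=\cD/\hbar$. Cutting the cycles in (\ref{U}) at one point or at two points gives
\begin{align}
U(z,J)&=\Tr M(z)A_J,\label{cut1}\\
U(z,z',J)&=-\sum_{I\sqcup I'=J}\Tr M(z)A_I(\xi,\xi')M(z')A_{I'}(\xi',\xi).\label{cut2}
\end{align}
Below, $J=(z_1,\dots,z_n)$ is generic, and statements about series in $\hbar$ are meant coefficient by coefficient. For $I\subset J$, the matrix $A_I$ is a rational function of $\xi$ which is \emph{regular at} $\xi=\pm u_0$.

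\subsection{Pole structure, loop equations and unicity}

Define the differentials
$$\omega_n=U(z_1,\dots,z_n)\,d\xi_1\cdots d\xi_n-\delta_{n,1}\,\hbar^{-1}y\,d\xi_1 .$$
At $\hbar=0$ the matrix $M$ projects on the eigenvalue $y$ of $\cD_0$, so the $\omega_n$ contain no negative power of $\hbar$. We assume nothing else about the powers that occur. The next two statements are known in various forms \cite{BE1,BBE,BEM2}, and the reading of the quadratic equation as a determinant is that of \cite{BEM1}.

\begin{theorem}[Pole structure]\label{poles}
The form $\omega_{n+1}(z,J)-\delta_{n,1}B(z,z_1)$ is rational in $z$, with poles only at $z=\pm1$.
\end{theorem}

\begin{pf}
By (\ref{cut1}) and Lemma \ref{proj}, only $\xi=\infty$ and $\xi=\xi_j$ have to be examined.

Let $n=0$. The function $\hbar U(z)=\frac12\Tr\cD(2M-1)$ is odd under $z\mapsto\bar z$. By (\ref{string}) and Lemma \ref{proj} it equals $iq+O(\xi^{-2})$ at $z=\infty$. Since $q$ does not depend on $\hbar$, we get $\omega_1=O(\xi^{-2})\,d\xi$ at $z=\infty$ and at $z=0$. So $\omega_1$ is regular there.

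For $n\ge1$, regularity at $\xi=\infty$ follows from $A_J=O(\xi^{-2})$. If $n=1$, then
$$(\xi-\xi_1)^2\,U(z,z_1)=\Tr M(z)M_1=1-\tfrac12\Tr\big(M(z)-M_1\big)^2=\tfrac12\Tr\big(M(\bar z)-M_1\big)^2 .$$
Hence $\omega_2$ has the same polar part as $B$ at $z_1$, and no pole at $\bar z_1$. If $n\ge2$, then $A_J$ has at most a simple pole at $\xi_j$. It comes from the orderings that begin or end with $j$, and its residue is $[M_j,A_{J\setminus j}(\xi_j,\xi_j)]$. Above $\xi_j$ the matrix $M(z)$ is $M_j$ or $1-M_j$, so the residue of $\Tr M(z)A_J$ vanishes.
\end{pf}

\begin{theorem}[Loop equations]\label{loop}
For $n\ge0$ we have
\begin{align}
U(z,J)+U(\bar z,J)&=\Tr A_J,\label{lin}\\
U(z,\bar z,J)+\sum_{I\sqcup I'=J}U(z,I)\,U(\bar z,I')&=\frac12\sum_{I\sqcup I'=J}\big(\Tr A_I\Tr A_{I'}-\Tr A_IA_{I'}\big).\label{quad}
\end{align}
In particular, both left-hand sides are regular at $z=\pm1$.
\end{theorem}

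\begin{pf}
Write $M=M(z)$ and $\bar M=M(\bar z)=1-M$. Equation (\ref{lin}) is immediate from (\ref{cut1}). As $z'\to\bar z$,
$$MA_I(\xi,\xi')M(z')\to MA_I\bar M,\qquad M(z')A_I(\xi',\xi)M\to\bar MA_IM .$$
This is clear for $I\ne\emptyset$. For $I=\emptyset$ it follows from $M\bar M=\bar MM=0$ and $\hbar\partial_\xi\bar M=[\cD,\bar M]$. Since $M$ and $M(z')$ are idempotent, (\ref{cut2}) gives $U(z,\bar z,J)=-\sum\Tr MA_I\bar MA_{I'}$. In a basis where $M=\diag(1,0)$, the left-hand side of (\ref{quad}) is therefore
$$\sum_{I\sqcup I'=J}\big((A_I)_{11}(A_{I'})_{22}-(A_I)_{12}(A_{I'})_{21}\big).$$
Symmetrizing in $I$ and $I'$ gives the right-hand side.
\end{pf}

We come to the main step.

\begin{theorem}[Unicity]\label{unique}
Let $u_0$ be a simple root of (\ref{u0}). Then, for every $n\ge1$,
$$U(z_1,\dots,z_n)\,d\xi_1\cdots d\xi_n=\sum_{g\ge0}\hbar^{2g-2+n}\,\omega_n^{(g)}(z_1,\dots,z_n).$$
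\end{theorem}

\begin{pf}
Put
$$E(z,J)=\omega_{n+2}(z,\bar z,J)+\sum_{I\sqcup I'=J}\omega_{1+|I|}(z,I)\,\omega_{1+|I'|}(\bar z,I').$$
Multiplied by $d\xi^2\,d\xi_1\cdots d\xi_n$, the left-hand side of (\ref{quad}) is
$$E(z,J)-\hbar^{-1}y\,d\xi\,\big(\omega_{n+1}(z,J)-\omega_{n+1}(\bar z,J)\big)-\delta_{n,0}\,\hbar^{-2}y^2d\xi^2 .$$
Divide this by $2\hbar^{-1}y\,d\xi$. The form $d\xi/y=dz/(izp)$ is regular at $z=\pm1$. By (\ref{lin}), so is $\omega_{n+1}(z,J)+\omega_{n+1}(\bar z,J)$. It follows that
$$\omega_{n+1}(z,J)-\hbar\,\frac{E(z,J)}{2y\,d\xi}\quad\text{is regular at } z=\pm1 .$$
A rational form on the sphere is the sum of its polar parts, so Theorem \ref{poles} gives
$$\omega_{n+1}(z_0,J)-\delta_{n,1}B(z_0,z_1)=\hbar\sum_{a=\pm1}\Res_{z\to a}\frac{dz_0}{z_0-z}\,\frac{E(z,J)}{2y\,d\xi}.$$
The form $E/(y\,d\xi)$ is odd under $z\mapsto\bar z$. We may therefore replace $dz_0/(z_0-z)$ by its odd part $\frac12\int_{\bar z}^zB(z_0,\cdot)$, and we obtain
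\begin{equation}\label{fixed}
\boxed{\;\omega_{n+1}(z_0,J)=\delta_{n,1}B(z_0,z_1)+\hbar\sum_{a=\pm1}\Res_{z\to a}\cK(z_0,z)\,E(z,J),\qquad n\ge0.\;}
\end{equation}
Because of the factor $\hbar$, this system expresses the coefficients of $\hbar^k$ in all the $\omega_n$ through coefficients of lower powers. It therefore has only one solution in power series. Now multiply (\ref{TR}) by $\hbar^{2g-1+n}$ and sum over $g$. The result says that the series $\sum_g\hbar^{2g-2+n}\omega_n^{(g)}$, with the term $(g,n)=(0,1)$ left out, also solve (\ref{fixed}). Hence they are the $\omega_n$.
\end{pf}

\section{Conclusion and outlook}

Section 2 shows that the rescaled matrix model converges to the topological recursion of the curve (\ref{curve}). Section 3 shows that the same recursion computes the determinantal functions. Together they give the theorem of Marchal and Cafasso.

\begin{theorem}\label{main}
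Let $m\ge1$, $b>0$ and $|\epsilon|<1$, and let $V$ be the potential (\ref{Yc}). Let $u_0\ne0$ and $t=-\mu_mu_0^{2m}$. Consider the formal two-cut model on the curve of Proposition \ref{endpoints}, with the scaling (\ref{scaling}). Let $W_n$ be the determinantal functions (\ref{W}) of the Painlev\'e II hierarchy for $t_m=1$, $t_1=\dots=t_{m-1}=0$ and the formal solution $u=u_0+O(\hbar)$. Then
$$W_n=\sum_{g\ge0}\hbar^{2g-2+n}W_n^{(g)},$$
where $W_1^{(0)}=y$ is the spectral curve of the Lax pair. As $\Delta\to0$ along a ray, with the sheets matched by (\ref{ident}),
$$-\lambda^{-1}\Delta\,\hat y(c+\Delta\xi)\longrightarrow y(\xi),$$
and for all $(g,n)\neq(0,1)$,
$$\boxed{\;\lambda^{2g-2+n}\Delta^n\,\hat w_n^{(g)}(c+\Delta\xi_1,\dots,c+\Delta\xi_n)\longrightarrow W_n^{(g)}(\xi_1,\dots,\xi_n).\;}$$
The limits are locally uniform for $\xi_i\ne\pm u_0$, with $\xi_1\neq\xi_2$ when $(g,n)=(0,2)$.
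\end{theorem}

\begin{pf}
For these $t_k$, the number $u_0$ is a simple root of (\ref{u0}), and the curves (\ref{curve}) and (\ref{Laxcurve}) coincide. Theorem \ref{unique} gives the expansion of $W_n$, with
$$W_n^{(g)}\,d\xi_1\cdots d\xi_n=\omega_n^{(g)}-\delta_{g,0}\delta_{n,2}\frac{d\xi_1d\xi_2}{(\xi_1-\xi_2)^2}.$$
The first limit is (\ref{limcurve}). The second follows from (\ref{quoted}) and Proposition \ref{limit}.
\end{pf}

In other words, $\Delta^n\hat w_n$ tends to $W_n$ genus by genus when $N\to\infty$ and $T\to T_c$ with $\hbar=T/(N\lambda)$ fixed. As in \cite{MC}, this is a statement about the formal model and not about the asymptotics of the convergent integral.

\note The choice $t=2/\kappa^2$ gives $\Delta^{2m}=T-T_c$ and $u_0^{2m}=-2/(\kappa^2\mu_m)$, so that $u_0$ is the number $\gamma$ of \cite{MC}. The normalizing powers of $T-T_c$ printed for the correlation functions in Section 2.3 of \cite{MC} have to be replaced by those above. They are forced by the homogeneity of (\ref{TR}), since $\hat y\,dx$ is of order $\Delta^{2m+1}$.

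\medskip
The proof of Theorem \ref{unique} uses the Lax pair only through Theorems \ref{poles} and \ref{loop} and the condition $p(\pm u_0)\neq0$. It would be natural to try the same argument on the systems of higher rank treated in \cite{BBE,BEM2}, which we have not done here.

\appendix

\section{Appendix: Pole structure of the projector}\label{appA}

We prove Lemma \ref{proj}. As in \cite{IM,BEM2}, only the equation in $t$ is needed. The recursion below is a closed form, in rank two, of the one for adiabatic projectors \cite{Ne}.

The traceless matrix $S=2M-1=\sum_k\hbar^kS_k$ satisfies
\begin{equation}\label{S}
S^2=1,\qquad \dot S=\cR S-S\cR,\qquad S_0=\cR_0/v .
\end{equation}
The anticommutator of two traceless $2\times2$ matrices is scalar, so $\cR S+S\cR=2\ell$ with $\ell=v+O(\hbar)$. Hence $\cR S=\ell+\frac12\dot S$. Multiplying by $S$ on the right gives $\ell S=\cR-\frac12\dot SS$. Since $\det S=-1$, this means that
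\begin{equation}\label{Srec}
S=\frac{L}{\sqrt{-\det L}},\qquad L=\cR-\frac\hbar2\,(\partial_tS)\,S,
\end{equation}
where the square root is $v+O(\hbar)$. This determines $S_k$ from $S_0,\dots,S_{k-1}$.

Let $\cF_d$ be the space of rational functions of $\xi$, depending analytically on $t$, which are $O(\xi^d)$ at infinity and have finite poles only at $\pm u_0$. It is stable under $\partial_t$, and $\partial_tv/v\in\cF_0$. We claim that the entries of $vS_k$ lie in $\cF_1$. This holds for $k=0$. Suppose that it holds for the indices below $k$. Then, up to order $\hbar^k$, the entries of $L$ lie in $\cF_1$, and $-v^{-2}\det L=1+O(\hbar)$ has coefficients in $\cF_0$. So (\ref{Srec}) gives the claim for $k$.

Each $S_k$ is thus rational in $z$, odd under $z\mapsto\bar z$, and regular except at $z=\pm1$. Finally, by (\ref{X}) the series $-iX$ also solves (\ref{S}), with $v=i\sqrt{\xi^2-u_0^2}$, which is the expansion of $v$ at $z=\infty$. It obeys the same recursion (\ref{Srec}), so it is the expansion of $S$ at that point. \hfill$\square$

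\section{Appendix: The endpoints near the critical temperature}\label{appB}

We prove Proposition \ref{endpoints}. For an approach to merging cuts through differential equations for the endpoints, see \cite{MC,MOR}. We take as unknowns the numbers $e_1,e_2,s,r$ defined by
$$a_1=-b+\Delta^{2m}e_1,\quad b_2=b+\Delta^{2m}e_2,\quad b_1=c+\Delta(s-r),\quad a_2=c+\Delta(s+r),$$
with $(s,r)$ near $(0,u_0)$, and we set $h=\Pol(Y_c/\sqrt R)$. Put $\tau=\sqrt{(\xi-s)^2-r^2}$, with $\tau\sim\xi$ at infinity, so that $\sqrt Q=\Delta\tau$. For a polynomial $F$ write
$$\langle F\rangle=\frac1{2\pi i}\oint\frac{F(\xi)\,d\xi}{\tau}=\frac1\pi\int_0^\pi F(s+r\cos\theta)\,d\theta .$$
On the circle $|x|=2b$ we have, analytically in all the parameters,
\begin{equation}\label{expand}
\frac{Y_c}{\sqrt R}=\frac{(x-c)^{2m}}{\sqrt Q}+\frac{\Delta^{2m}}{2}(x-c)^{2m-1}\Big(\frac{e_1}{x+b}+\frac{e_2}{x-b}\Big)+O(\Delta^{2m+1}).
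\end{equation}
In particular,
\begin{equation}\label{hexp}
h(c+\Delta\xi)=\Delta^{2m-1}\big(\Pol(\xi^{2m}/\tau)+O(\Delta)\big).
\end{equation}

By (\ref{Yc}), the first condition in (\ref{constraints}) reads $Y_c/\sqrt R=h+\kappa^2t\Delta^{2m}x^{-3}+O(x^{-4})$. Equivalently,
$$\frac{\Delta^{-2m}}{2\pi i}\oint_{|x|=2b}\frac{f\,Y_c}{\sqrt R}\,dx=\kappa^2t$$
for the three independent monic quadratics $f=(x-c)(x-b)$, $(x-c)(x+b)$ and $x^2-b^2$. By (\ref{expand}) these equations are analytic at $\Delta=0$, where they become
\begin{equation}\label{three}
-b(b+c)^{2m}e_1=\kappa^2t,\qquad b(b-c)^{2m}e_2=\kappa^2t,\qquad \langle\xi^{2m}\rangle=-t .
\end{equation}
The second condition in (\ref{constraints}) says that the integral of $\Delta^{-2m-1}h\sqrt P\sqrt Q\,dx$ over $|\xi|=2|u_0|$ vanishes, with $\sqrt P$ holomorphic near $c$. By (\ref{hexp}) this equation is also analytic at $\Delta=0$, where it becomes $\oint\tau\Pol(\xi^{2m}/\tau)\,d\xi=0$. Now
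$$\frac{\xi^{2m}}\tau-\Pol\frac{\xi^{2m}}\tau=\frac{\langle\xi^{2m}\rangle}{\xi-s}+\frac{\langle(\xi-s)\xi^{2m}\rangle}{(\xi-s)^2}+O(\xi^{-3}),\qquad \tau=\xi-s+O(\xi^{-1}),$$
so the fourth equation at $\Delta=0$ is
\begin{equation}\label{fourth}
\langle(\xi-s)\xi^{2m}\rangle=0 .
\end{equation}
We have
$$\langle\xi^{2m}\rangle=\mu_mr^{2m}+O(s^2),\qquad \langle(\xi-s)\xi^{2m}\rangle=2m\mu_mr^{2m}s+O(s^3).$$
Hence (\ref{three}) and (\ref{fourth}) have a solution with $r=u_0$ and $s=0$, at which the Jacobian in $(e_1,e_2,r,s)$ is diagonal and invertible. The implicit function theorem gives the analytic family, and (\ref{hexp}) gives the limit of $h$. By local uniqueness, the curve depends only on the product $u_0\Delta$.

Suppose now that $u_0>0$ and $\Delta>0$. The solution is real, again by uniqueness. The polynomials $h$ and $p$ have the same degree, and the only real zero of $p$ is a simple zero at the origin. So for small $\Delta$ the polynomial $h$ has a single real zero, which lies in the gap and where $h$ passes from negative to positive values. It follows that $\rho(x)=Y(x+i0)/(2\pi iT)$ is positive inside both cuts. By (\ref{constraints}) its Stieltjes transform is $(V'-Y)/(2T)$, and its mass is one.

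The effective potential $V(x)-2T\int\log|x-x'|\,\rho(x')\,dx'$ has derivative zero on the cuts and $Y$ elsewhere. By (\ref{constraints}) it takes the same value on both cuts. It is larger elsewhere, because $Y<0$ to the left of $a_1$, $Y>0$ to the right of $b_2$, and $Y$ changes sign once in the gap, from positive to negative. These are the variational conditions that characterize the equilibrium measure \cite{De}. \hfill$\square$

\end{document}
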